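\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbf{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Mixed Hegselmann-Krause Dynamics via Sorted Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the nondeterministic mixed Hegselmann-Krause model, finitely many agents with random degrees of stubbornness average their opinions in $\mathbf{R}^d$, in groups or in pairs, along a changing social graph. A theorem of Li states that if the degrees of stubbornness other than 1 are eventually bounded away from 1, then for every $\delta>0$ there is almost surely a time at which each component of the interaction graph has opinion diameter at most $\delta$. We give a short, self-contained proof. Group interaction is handled by summing one inequality for the sorted opinions, and pair interaction by waiting for one matching to be repeated. For group interaction, every agent is selected with positive probability, and the selection is independent of the opinions and the current social graph. This independence is implicit in the original statement and cannot be omitted.
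\end{abstract}

\maketitle

\section{Introduction}
In the Hegselmann-Krause (HK) model \cite{HK}, an agent replaces its opinion by the mean of all opinions within a confidence threshold $\epsilon>0$ of its own. Either everyone does so at once (the synchronous model) or one random agent does so at each step (the asynchronous model). In the Deffuant model \cite{DNAW}, a random pair of agents compromises, provided that their opinions are within $\epsilon$ of each other. Li \cite{mHK} introduced the mixed HK model, in which an agent retains a fraction of its old opinion, called its degree of stubbornness. In \cite{mHK2} these fractions are random and the agents interact along a changing social graph, so that the HK and Deffuant models become special cases of one process. The purpose of this paper is to give a simple proof of the main theorem of \cite{mHK2}.

We first recall the model. Agent $i\in[n]=\{1,\ldots,n\}$ has opinion $x_i(t)\in\mathbf{R}^d$ and degree of stubbornness $\alpha_i(t)\in[0,1]$ at time $t=0,1,\ldots$ All graphs are simple and undirected, with vertex set $[n]$.

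\begin{definition}
The \emph{social graph} $G(t)=([n],E(t))$ records who may interact at time $t$. The \emph{social graph for update} $\tilde G(t)=([n],\tilde E(t))$ is the subgraph of $G(t)$ specified below. The \emph{opinion graph} $\mathscr{G}(t)$ joins distinct agents $i$ and $j$ when $\norm{x_i(t)-x_j(t)}\leq\epsilon$. The \emph{profile} is $\tilde G(t)\cap\mathscr{G}(t)$.
\end{definition}

\begin{definition}
A graph, or a component of one, is \emph{$\delta$-trivial} if the opinions of its vertices form a set of diameter at most $\delta$. We write $D(t)$ for the least $\delta\geq0$ such that every component of the profile at time $t$ is $\delta$-trivial.
\end{definition}

For each $i$, the variables $\alpha_i(t)$, $t\geq0$, are independent and identically distributed (i.i.d.). The updates are governed by an i.i.d.\ sequence of selections $U_t$, $t\geq0$, of one of two kinds.
\begin{itemize}
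\item \emph{Group interaction.} Here $U_t=\{i:\alpha_i(t)<1\}$ and $\tilde E(t)=E(t)$. Every agent satisfies $P(i\in U_0)>0$, and $U_t$ is independent of $(x(0),x(t),G(t))$.
\item \emph{Pair interaction.} Here $U_t$ is a matching, that is, a set of disjoint edges. Each edge of $U_t$ has at least one endpoint $i$ with $\alpha_i(t)<1$, and $\tilde E(t)=U_t\cap E(t)$.
\end{itemize}
Let $\mathscr{N}_i(t)$ consist of $i$ and its neighbors in the profile. The opinions evolve by
\begin{equation}\label{model}
x_i(t+1)=\alpha_i(t)\,x_i(t)+\frac{1-\alpha_i(t)}{|\mathscr{N}_i(t)|}\sum_{j\in\mathscr{N}_i(t)}x_j(t).
\end{equation}

We have spelled out two conventions that are tacit in \cite{mHK2}. The first is $i\in\mathscr{N}_i(t)$, which is used there in the proofs and in the reductions to the HK and Deffuant models. The second is the independence condition for group interaction. It allows the social graph to react to the past, but not to foresee the next selection. Without it the theorem is false. For example, place three agents at $0,\epsilon/2,\epsilon$, select one of them uniformly at each step, and let $G(t)$ join only the other two. Then nobody moves and $D(t)\geq\epsilon/2$ forever.

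The argument in \cite{mHK2} combines the Perron-Frobenius theorem, the Courant-Fischer formula and Cheeger's inequality with the monotonicity of
$$Z(t)=\sum_{i,j\in[n]}\min\{\norm{x_i(t)-x_j(t)}^2,\epsilon^2\}.$$
That monotonicity is quoted from \cite{mHK}, where there is no social constraint, and it does not extend to general social graphs. If $\epsilon=1$, all $\alpha_i=0$ and the only social edge is $\{1,2\}$, then $(0,1,-\frac12,-\frac12)$ moves to $(\frac12,\frac12,-\frac12,-\frac12)$, and $Z$ rises from 7 to 8. Our proof uses none of these four ingredients.

The group case can also be deduced from a more general convergence theorem of Touri and Langbort \cite[Theorem 1]{TL}. Their proof establishes a reciprocity property for adapted sequences of random sets by a case analysis, builds submartingales from the sorted opinions, and applies martingale convergence. Sorting is also used by Hendrickx and Tsitsiklis \cite{HT}, and sorting with induction on the rank by Proskurnikov, Calafiore and Cao \cite{PCC}. Closest to our method is the work of Chazelle \cite{C1,C2} on the summability of edge lengths in deterministic averaging systems. The counting step in Lemma~\ref{rank} below is adapted from his reduction to twist systems \cite[Theorem 2.1]{C2}, in which no agent may ignore its neighbors.

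What we add is the observation that this count needs the cooperation of only \emph{one} agent, who can be named before the selection is drawn. Written in telescoping form, the resulting inequality can simply be averaged and summed, with no reciprocity property, potential function or martingale. For pair interaction we use the familiar device of waiting for a favorable finite string of selections; see \cite{CSMB} for its use in a Deffuant model.

\section{Main results}
The following is \cite[Theorem 5]{mHK2}, for the model described above. It holds in every dimension, with no assumption on the connectivity of the social graphs. We set $\sup\emptyset=0$.

\begin{theorem}\label{main}
Consider \eqref{model} with group or pair interaction, and suppose that
\begin{equation}\label{hyp}
\limsup_{t\to\infty}\ \sup\{\alpha_i(t): i\in[n],\ \alpha_i(t)<1\}<1\quad\hbox{almost surely.}
\end{equation}
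Then, almost surely, for every $\delta>0$ there is a time at which every component of the profile is $\delta$-trivial:
$$\tau_\delta:=\inf\{t\geq0: D(t)\leq\delta\}<\infty.$$
\end{theorem}

The proof also gives asymptotic stability for group interaction, and for pair interaction that is \emph{two-sided}, meaning that both endpoints of every edge of $U_t$ have degree of stubbornness less than 1. Compare \cite[Corollary 6]{mHK2} and \cite[Theorem 1]{TL}.

\begin{corollary}\label{stable}
Suppose that \eqref{hyp} holds, with group interaction or two-sided pair interaction. Then $\sum_{t\geq0}D(t)<\infty$ almost surely. In particular, almost surely, every opinion converges, and for every $\delta>0$ all components of the profile are $\delta$-trivial from some time on.
\end{corollary}

For pair interaction as formulated here, two-sidedness cannot be dropped from the corollary. On the social path $1,2,3$, take $x(0)=(0,\epsilon/2,\epsilon)$ and $\alpha(t)=(1,0,1)$, and select one of the two edges uniformly at each step. One edge always has length at least $\epsilon/2$, so almost surely $D(t)\geq\epsilon/2$ infinitely often. Theorem~\ref{main} does cover this example.

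As in \cite[Corollary 7]{mHK2}, stability yields a criterion for consensus.

\begin{corollary}\label{consensus}
In the setting of Corollary~\ref{stable}, suppose also that, almost surely, $\mathscr{G}(t)$ is $\epsilon$-trivial for some $t$ and $\tilde G(t)$ is connected for infinitely many $t$. Then all opinions almost surely converge to a common limit.
\end{corollary}

\section{The mixed model}
By \eqref{model}, the new opinion of agent $i$ is a convex combination of the opinions in its component of the profile. Its own opinion has weight at least $1/n$, and that of each neighbor has weight at least $(1-\alpha_i(t))/n$. Our only lemma follows from these facts and involves no probability.

Fix one of the $d$ coordinates, and call that coordinate of $x_i(t)$ the \emph{value} of agent $i$. Rank the agents at time $t$ by increasing value, breaking ties by label, and let
$$y_1(t)\leq\cdots\leq y_n(t)$$
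be the sorted values. Let $m_k(t)$ be the smallest value in those components of the profile that contain an agent of rank at least $k$, and put
$$L_k(t)=y_k(t)-m_k(t)\geq0.$$
Then $m_k(t)\leq m_{k+1}(t)$ and $L_1(t)=0$. If two agents lie in the same component and the higher one has rank $k$, their values differ by at most $L_k(t)$.

\begin{lemma}\label{rank}
For $1\leq k<n$ and $t\geq0$ there is an agent $j$, determined by $k$, $x(t)$ and the profile at time $t$, such that
\begin{equation}\label{key}
\frac{1-\alpha_j(t)}{n}\,L_{k+1}(t)\ \leq\ L_k(t)+y_k(t+1)-y_k(t).
\end{equation}
If $L_{k+1}(t)>0$, then $j$ is an endpoint of an edge of the profile.
\end{lemma}

\begin{proof}
Name the agents by their ranks at time $t$, and omit the argument $t$. The right side of \eqref{key} equals $y_k(t+1)-m_k$. So it suffices to find $n-k+1$ agents whose new values are at least $m_k+(1-\alpha_j)L_{k+1}/n$.

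If $L_{k+1}=0$, take $j=k$. The agents $k,\ldots,n$ will do, since they average only values that are at least $m_k$.

If $L_{k+1}>0$, some edge of the profile leaves $\{k+1,\ldots,n\}$. Let $j\leq k$ be the lowest agent with a neighbor in this set. The agents $j,k+1,\ldots,n$ average only values that are at least $m_{k+1}$. Each of them gives weight at least $(1-\alpha_j)/n$ to a value that is at least $y_{k+1}=m_{k+1}+L_{k+1}$: agent $j$ to that neighbor's value, and the others to their own. Their new values are therefore at least $m_{k+1}+(1-\alpha_j)L_{k+1}/n$, and $m_{k+1}\geq m_k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
There is a constant $\gamma\in[0,1)$ such that, almost surely, $\alpha_i(t)\in[0,\gamma]\cup\{1\}$ for all $i$ and $t$. Otherwise, for some $i$, the i.i.d.\ sequence $\alpha_i(t)$ would almost surely visit each interval $(1-1/\ell,1)$, $\ell=1,2,\ldots$, infinitely often, contrary to \eqref{hyp}.

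\medskip
\noindent(i) \emph{Group interaction.} Put
$$p=(1-\gamma)\min_{i\in[n]}P(i\in U_0)>0,$$
and let $\E$ denote expectation given $x(0)$. Fix a coordinate. All values stay in the interval $[y_1(0),y_n(0)]$, whose length we call $R$. In \eqref{key}, both $j$ and $L_{k+1}(t)$ are functions of $(x(t),G(t))$. The independence of $U_t$ therefore gives
\begin{equation}\label{average}
\E\big[(1-\alpha_j(t))L_{k+1}(t)\big]\geq(1-\gamma)\,\E\big[\mathbf{1}\{j\in U_t\}L_{k+1}(t)\big]\geq p\,\E L_{k+1}(t).
\end{equation}
Sum \eqref{key} over $t<T$. The last two terms telescope to $y_k(T)-y_k(0)\leq R$. Taking expectations and letting $T\to\infty$, we get
\begin{equation}\label{recursion}
\frac pn\ \E\sum_{t\geq0}L_{k+1}(t)\ \leq\ \E\sum_{t\geq0}L_k(t)+R.
\end{equation}
Since $L_1=0$, induction on $k$ shows that all these expectations are finite. Now $D(t)$ is at most the sum of the $L_k(t)$ over the $n$ ranks and the $d$ coordinates. Hence $\sum_tD(t)<\infty$ almost surely, and so $\tau_\delta<\infty$ for every $\delta>0$.

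\medskip
\noindent(ii) \emph{Pair interaction.} Fix a matching $M$ with $P(U_0=M)>0$. Since the $U_t$ are i.i.d., there are almost surely arbitrarily long runs of consecutive times with $U_t=M$. During such a run, each component of the profile is a single vertex or an edge of $M$. When an edge $\{i,j\}\in M$ is absent from the profile, neither endpoint moves. When it is present, its length $\norm{x_i(t)-x_j(t)}$ is at most $\epsilon$, and \eqref{model} multiplies this length by
$$\frac{\alpha_i(t)+\alpha_j(t)}{2}\leq\frac{1+\gamma}{2}<1.$$
Given $\delta>0$, choose an integer $r\geq0$ with $((1+\gamma)/2)^r\epsilon\leq\delta$. In one run, each edge of $M$ is present with length greater than $\delta$ at most $r$ times. So a run of length $r|M|+1$ contains a time with $D(t)\leq\delta$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{stable}]
For group interaction, $\sum_tD(t)<\infty$ was shown in part (i). For two-sided pair interaction, the agent $j$ of Lemma~\ref{rank} has $\alpha_j(t)\leq\gamma$ whenever $L_{k+1}(t)>0$. Thus \eqref{recursion} holds with $p=1-\gamma$, with no need for \eqref{average}, and summability follows as before. In both cases $D(t)\to0$, and the opinions converge because $\norm{x_i(t+1)-x_i(t)}\leq D(t)$.
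\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{consensus}]
New opinions are convex combinations of old ones, so $\max_{i,j}\norm{x_i(t)-x_j(t)}$ is nonincreasing. Hence $\mathscr{G}(t)$ is complete from some time on, and the profile is connected infinitely often. At those times the maximum equals $D(t)$. By Corollary~\ref{stable}, it tends to 0 and every opinion converges.
\end{proof}

\end{document}
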